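# Saddlepoint conditional randomization testing on known and unknown pedigrees

Claude

*Autonomous unpublished manuscript*

## Abstract

The spaCRT replaces resampling by a saddlepoint formula, but it requires independent resampled observations. Genotypes of relatives are dependent. We study Mendelian inheritance from independent founders on an arbitrary pedigree, with inbreeding allowed. We prove that the moment generating function of a linear statistic has no zeros in a disc whose radius is set by genetic contributions summed along a single line of descent. It follows that the Lugannani–Rice formula has relative error $O((1+x)/\sqrt N)$ at $x=o(\sqrt N)$ standard deviations, where $N\to\infty$ is an explicit effective sample size.

When the founders share an allele frequency $q$, one function of the phenotype and the pedigree calibrates the test at all frequencies. This function can be evaluated in linear time if there is no inbreeding, and estimated from one simulated inheritance pattern otherwise. If the pedigree is unknown, it can be estimated from $J\gg\log^2(1/\alpha)$ rarer null variants with a common known frequency and independent founder alleles. For known $q$, the resulting tests have Type-I error asymptotic to $\alpha$, with no model for the phenotype, provided $\log(1/\alpha)=o(\min\{N,\sqrt{N/q}\})$. In contrast, critical values based on pairwise relatedness can fail once $\log(1/\alpha)\gg N^{1/3}$.

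## 1 Introduction

Let $X\in\{0,1,2\}^n$ be the genotypes of $n$ individuals at a variant. Let $Y$ be their phenotypes, and let $Z$ collect their covariates and the pedigree that connects them. A genetic association test addresses the null hypothesis

$$H_0:\ X\perp\!\!\!\perp Y\mid Z. \tag{1}$$

It is usually based on a statistic

$$T=\sum_{i=1}^n a_iX_i, \tag{2}$$

where the residuals $a_i$ are computed from $(Y,Z)$. The score statistic of a logistic mixed model has this form. The distilled conditional randomization test (dCRT; Candès et al., 2018; Liu et al., 2022) compares $T$ with its distribution when $X$ is redrawn given $Z$. Its validity does not depend on how the residuals were obtained.

### 1.1 Challenges: rare variants and related samples

**Rare variants at small levels.** Genome-wide studies use levels near $5\times10^{-8}$, which puts direct resampling out of reach. When the variant and the disease are both rare, $T$ is too skewed for a normal approximation. The spaCRT of Niu, Ray Choudhury and Katsevich (2025) resolves this for unrelated individuals with a saddlepoint approximation (SPA).

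**Relatedness.** Among relatives, the $X_i$ are dependent. A large pedigree need not split into independent families, and after a number of generations logarithmic in $n$, every pair of individuals can be related. Exact probability calculations on general pedigrees are NP-hard (Piccolboni and Gusfield, 2003). Often the pedigree is not even observed.

This raises two questions. Is the SPA accurate under such dependence? If so, how can its cumulant generating function (CGF) be obtained?

### 1.2 Relevant literature

**Saddlepoint tests in genetics.** Dey et al. (2017) applied the SPA to score tests for unrelated samples. SAIGE (Zhou et al., 2018) extends this to mixed models by treating fitted random effects as fixed and rescaling by a variance ratio. Retrospective tests instead treat the genotypes as random, usually through their kinship matrix (Thornton and McPeek, 2007).

The closest method to ours is that of Xu et al. (2025). It is a retrospective SPA that approximates each family's genotype law from pairwise sharing probabilities. We know of no relative-error guarantee for these methods in related samples. A later version of the spaCRT paper (Niu, Huang et al., arXiv:2407.08911) proves a finite-sample relative-error bound for independent summands.

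**Resampling and control variants.** Simulating inheritance through a pedigree is called gene dropping (MacCluer et al., 1986). Bates et al. (2020) use Mendelian randomness in conditional randomization tests. Genomic control (Devlin and Roeder, 1999) estimates a variance inflation factor from other variants. Our method for unknown pedigrees extends that idea to the whole CGF, using an empirical saddlepoint approximation (Feuerverger, 1989).

**Tail approximations under dependence.** It is classical that cumulant bounds yield sharp tail estimates (Saulis and Statulevičius, 1991). Féray, Méliot and Nikeghbali (2016) prove such bounds in terms of the maximal degree of a dependency graph. In a pedigree, that degree can grow exponentially with the number of generations. Our proof uses induction on ratios of partition functions, in the tradition of Dobrushin (1996) and Barvinok (2016). The new step is to fix an entire ancestral lineage at once, which replaces the degree by a sum along one path.

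### 1.3 Our contributions

1. **A zero-free theorem for all pedigrees.** For independent founders, Theorem 2 bounds every cumulant of $T$ through a quantity $B$ that is computable in linear time. If genetic contributions are bounded, $B$ grows at most linearly with the number of generations.
2. **Accuracy of the SPA.** Theorem 3 gives a finite-sample relative-error bound. It covers $p$-values down to $e^{-o(N)}$, where $N$ is the effective sample size.
3. **Fast calibration, with or without the pedigree.** For founders with a common allele frequency $q$, Theorem 4 reduces the CGF to one function that does not depend on $q$. Theorems 5 and 6 obtain this function from a recursion, from one gene drop, or from null control variants. These results also require $\log(1/\alpha)=o(\sqrt{N/q})$.
4. **A limit on pairwise methods.** Theorem 1 gives two pedigrees with identical pairwise genotype laws for which no common critical value is calibrated when $N^{1/3}\ll\log(1/\alpha)\ll N$.

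### 1.4 Notation

All probabilities are conditional on $(Y,Z)$. The letters $c$ and $C$ denote positive universal constants that may change from line to line, and $O(\cdot)$ and $\asymp$ hide such constants. We write $\Phi$ and $\phi$ for the standard normal distribution function and density. Throughout, $0<\alpha\le0.1$ and $L=\log(1/\alpha)$. We treat upper tails; lower tails follow by changing the sign of $a$.

## 2 A dilemma between gene dropping and kinship

### 2.1 Background: the dCRT on a pedigree

Each member of a finite pedigree carries two *genes* at the variant. Let $V$ be the set of all genes, including those of unsampled ancestors. A gene inherited from a member of the pedigree has two *parent genes*, namely the two genes of that member, and it is a *child* of each. The remaining genes form the set $\mathcal F$ of *founders*. A *line of descent* is a sequence of genes, each a child of the preceding one.

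Gene $v$ carries an allele $\xi_v\in\{0,1\}$, and $X_i$ is the sum of the two alleles of individual $i$.

**Assumption 1 (Mendelian null).** Given $(Y,Z)$, the founder alleles are independent, with $\xi_f\sim\mathrm{Ber}(q_f)$. Every other gene copies one of its two parent genes, chosen by an independent fair coin.

This is hypothesis (1) combined with Mendel's law for $X\mid Z$. We allow $q_f\in\{0,1\}$, which gives the test conditional on the founder alleles.

Set $a_v=a_i$ for both genes of a sampled individual $i$, and $a_v=0$ for unsampled genes. Then $T=\sum_va_v\xi_v$. We assume $\sigma^2=\mathrm{Var}(T)>0$ and write

$$K(s)=\log\mathbb E\,e^{s(T-\mathbb ET)},\qquad p(t)=\mathbb P[T-\mathbb ET\ge t].$$

The dCRT $p$-value is $p(T-\mathbb ET)$. Resolving it at level $\alpha$ by direct simulation takes at least of order $1/\alpha$ gene drops.

### 2.2 Illustrative result: pairwise relatedness is not enough

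The inexpensive alternative is to calibrate $T$ from pairwise relatedness. To see what this loses, consider $n/3$ unrelated trios of first cousins under two designs.

- **Design I.** The three fathers are full brothers.
- **Design II.** For $i=1,2,3$ cyclically, the father of cousin $i$ and the mother of cousin $i+1$ are full siblings.

There are no other relationships, and $q_f=q\le1/4$ for all founders. One third of the trios consist of cases and the rest of unaffected individuals. We take $a_i=Y_i-\bar Y$.

**Theorem 1.** *Every pair $(X_i,X_j)$ has the same law in the two designs. Suppose $(nq)^{1/3}\ll L\ll nq$. If a critical value for $T$ has Type-I error $(1+o(1))\alpha$ in Design II, then its Type-I error in Design I is eventually at least*

$$\alpha\exp\{cL^{3/2}/\sqrt{nq}\}.$$

Thus no critical value computed from $\alpha$, $q$, $a$ and the pairwise genotype laws is calibrated in both designs. This applies to any retrospective SPA that uses only these inputs.

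## 3 The pedigree spaCRT

Let $H$ be twice continuously differentiable with $H(0)=H'(0)=0$. For $t>0$, let $\hat s$ be the smallest positive solution of $H'(s)=t$. The formula of Lugannani and Rice (1980) is

$$\mathrm{LR}(H,t)=1-\Phi(r)+\phi(r)\Big(\frac1\lambda-\frac1r\Big),\qquad r=\sqrt{2\{\hat st-H(\hat s)\}},\quad \lambda=\hat s\sqrt{H''(\hat s)}.$$

The associated critical value is

$$t_\alpha(H)=\inf\big\{t\ge\sqrt{H''(0)}:\ \mathrm{LR}(H,t)\le\alpha\big\}.$$

The ideal choice is $H=K$. We construct a tractable substitute under the following condition.

**Assumption 2 (Common frequency).** We have $q_f=q\in(0,1/2]$ for all founders, and $\sum_ia_i=0$.

Under this assumption $\mathbb ET=0$. Following the coins upward from gene $v$ traces its *lineage*, which ends at a founder. Let $A_u$ be the sum of $a_v$ over all genes $v$ whose lineage contains $u$, including $v=u$. Then $T=\sum_{f\in\mathcal F}A_f\xi_f$. Define the *lineage function*

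$$M(s)=\sum_{f\in\mathcal F}\mathbb E\big[e^{sA_f}-1-sA_f\big], \tag{3}$$

which does not depend on $q$. Our substitute for $K$ is

$$K_q[M](s)=\frac{q(1-q)}{(1-2q)^2}\,M\big((1-2q)s\big), \tag{4}$$

defined by continuity at $q=1/2$.

> **Algorithm 1: pedigree spaCRT**
>
> **Input:** Residuals $a$, genotypes $X$, a frequency $\hat q\in(0,1/2]$, and a level $\alpha$.
>
> 1. Compute an estimate $\widehat M$ of $M$ by a method from Section 5.1 or 5.2.
> 2. Compute $T$ as in (2), and set $H=K_{\hat q}[\widehat M]$.
>
> **Output:** Reject if $T\ge t_\alpha(H)$. For $T>0$, report the $p$-value $\mathrm{LR}(H,T)$.

Step 1 does not use the tested variant, so its output can be reused across variants.

## 4 General theory of the pedigree spaCRT

The *contribution* of gene $u$ is the expected absolute weight that descends from it:

$$h_u=\sum_v|a_v|\,\mathbb P[\text{the lineage of }v\text{ contains }u]=|a_u|+\frac12\sum_{w\text{ child of }u}h_w. \tag{5}$$

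Define

$$B=\max_{\text{lines of descent }\pi}\ \sum_{u\in\pi}h_u,\qquad m=\sum_{f\in\mathcal F}q_fh_f=\sum_i|a_i|\,\mathbb EX_i,\qquad N=\frac{\sigma^6}{m^2B^4}. \tag{6}$$

Both $B$ and $m$ can be computed in one pass through the pedigree. Our main structural result is the following.

**Theorem 2 (Zero-free disc).** *Suppose Assumption 1 holds. For every complex $z$ with $|z|\le1/(400B)$,*

$$\mathbb E\,e^{zT}\ne0\qquad\text{and}\qquad|\log\mathbb E\,e^{zT}|\le5m|z|.$$

*Consequently, the cumulants of $T$ satisfy $|\kappa_j|\le5\,j!\,m\,(400B)^{j-1}$ for all $j\ge1$.*

There is no restriction on the size, depth, loops or inbreeding of the pedigree, or on the founder frequencies.

**Theorem 3 (Approximation accuracy).** *Suppose Assumption 1 holds.*

*(a) If $x>0$ and $1+x\le c\sqrt N$, then the saddlepoint exists and*

$$\left|\frac{p(x\sigma)}{\mathrm{LR}(K,x\sigma)}-1\right|\le C\,\frac{1+x}{\sqrt N}.$$

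*(b) Put $s_L=4\sqrt L/\sigma$. Let $H$ be as in Section 3, with $|H''-K''|\le\varepsilon\sigma^2$ on $[0,s_L]$. If $\eta=\sqrt{L/N}+\varepsilon L\le c$, then*

$$\sup_{\sigma/2\le t\le2\sqrt L\sigma}\left|\frac{p(t)}{\mathrm{LR}(H,t)}-1\right|\le C\eta\qquad\text{and}\qquad\left|\frac{p(t_\alpha(H))}{\alpha}-1\right|\le C\eta. \tag{7}$$

**Example 1 (Case-control sampling).** Let $a_i=Y_i-\bar Y$, with $n_1\le n/2$ cases and a common frequency $q\le1/2$. For unrelated individuals, $N\asymp qn_1$, the order of the expected number of affected carriers.

Now suppose the sample is the last generation of a pedigree with $D$ generations below the founders. Suppose also that everyone has at most two children and an inbreeding coefficient of at most $1/2$. By (5), $h_u\le1$, so $B\le D+1$. The coins of the last generation alone give $\sigma^2\ge\frac12q(1-q)\sum_ia_i^2\ge m/16$. Hence

$$N\ge c\,qn_1/(D+1)^4.$$

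The cost of relatedness is polynomial in $D$, although an individual may have of order $4^D$ sampled relatives.

**Remark 1 (Linear growth of $B$ is necessary).** Take $k$ disjoint pedigrees, each descending for $D$ generations from one heterozygous ancestor. This ancestor and each descendant before the last generation have two children with an unrelated non-carrier. Put $a_i=1$ in the last generation.

Then $T$ is a sum of $k$ critical Galton–Watson counts, with $m=k$, $\sigma^2=kD/2$, $B=D+1$ and $N\asymp k/D$. Each count is nonzero with probability asymptotic to $4/D$ (Athreya and Ney, 1972). For $k=D$, therefore, $\mathbb P[T=0]\to e^{-4}$ and $T$ is not asymptotically normal. Theorem 3 would be false here if $B$ were replaced by a quantity of order $o(D)$.

We next justify the substitute (4). Under Assumption 2, write

$$\|a\|=\sum_v|a_v|,\qquad M_2=M''(0),\qquad n_*=\frac{M_2^3}{\|a\|^2B^4}.$$

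Then $\sigma^2=q(1-q)M_2$ and $m=q\|a\|$, so $N=q(1-q)^3n_*$. Thus $n_*\asymp N/q$ is an effective number of genes. For a twice continuously differentiable $\widehat M$ with $\widehat M(0)=\widehat M'(0)=0$, define

$$\varepsilon_M=\sup_{0\le s\le s_L}|\widehat M''(s)-M''(s)|/M_2.$$

**Theorem 4 (One function for all allele frequencies).** *Suppose Assumptions 1 and 2 hold.*

*(a) For $|s|\le1/(800B)$,*

$$|K''(s)-K_q[M]''(s)|\le Cq^2|s|^2B^3\|a\|.$$

*(b) Let $\hat q\in(0,1/2]$ satisfy $|\hat q/q-1|\le\delta$, and suppose*

$$\eta=\sqrt{L/N}+L^2/n_*+L(\varepsilon_M+\delta)\le c.$$

*Then (7) holds for $H=K_{\hat q}[\widehat M]$. In particular, if $(\widehat M,\hat q)$ is independent of $X$, the Type-I error of Algorithm 1 given $(\widehat M,\hat q)$ is $\alpha\{1+O(\eta)\}$.*

**Remark 2 (Estimating $q$ in sample).** Let $\hat q$ be the sample frequency, truncated at $1/2$, and let $B_1$ be the value of $B$ when all $a_i=1$. Theorem 2 and Chernoff's bound give

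$$\mathbb P[|\hat q/q-1|>\delta]\le2\exp(-c\delta^2nq/B_1),\qquad 0<\delta\le1.$$

Part (b) holds simultaneously for all frequencies within relative distance $\delta$ of $q$. Therefore the Type-I error differs from $\alpha\{1+O(\eta)\}$ by at most this probability. Estimating $q$ in sample is thus asymptotically harmless if $B_1L^3=o(nq)$. This condition involves the full sample size $n$, rather than the number of cases.

## 5 Case studies with known and unknown pedigrees

### 5.1 Known pedigrees

Starting from the youngest genes, define

$$\psi_u(s)=e^{sa_u}\prod_{w\text{ child of }u}\frac{1+\psi_w(s)}2. \tag{8}$$

At a given $s$, all these values and their first two derivatives can be computed in $O(|V|)$ operations. A pedigree has *no inbreeding* if the two genes of an individual never have a common ancestral gene. Other loops, such as those created by double cousins, are allowed.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold and $L\le cN$.*

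*(a) If there is no inbreeding, then $M(s)=\sum_f\{\psi_f(s)-1-s\psi_f'(0)\}$, so we may take $\widehat M=M$.*

*(b) On any pedigree, simulate the coins once and let $\widehat M(s)=\sum_f(e^{sA_f}-1-sA_f)$. Then $\mathbb E\,\varepsilon_M^2\le C/n_*$.*

*Suppose further that $\hat q=q$ and $L=o(\min\{N,\sqrt{n_*}\})$. Then Algorithm 1 has Type-I error $(1+o(1))\alpha$ in case (a). In case (b), its Type-I error given the simulated coins is $(1+o_{\mathbb P}(1))\alpha$.*

For rare variants with $q\le n_*^{-1/2}$, the condition reduces to $L=o(N)$. One gene drop then covers the whole range in which the error bound of Theorem 3 vanishes.

**Remark 3 (A conservative bound at any sparsity).** Under Assumption 1 alone, for every pedigree and real $s$,

$$\mathbb E\,e^{sT}\le\prod_f\{1-q_f+q_f\psi_f(s)\}.$$

To see this, integrate out the non-founder genes from youngest to oldest. At each step use

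$$\tfrac12(\psi^{\xi}+\psi^{\xi'})\le\{(1+\psi)/2\}^{\xi+\xi'}\qquad\text{for }\xi,\xi'\in\{0,1\},\ \psi>0.$$

The resulting Chernoff bound is a valid $p$-value at every level, including when $L$ exceeds $N$.

### 5.2 Unknown pedigrees

Because $M$ does not depend on the allele frequency, it can be learned from other variants. The tilt that reaches the far tail of the tested variant lies in the bulk of a variant that is about $L$ times rarer. Ordinary observations of rarer variants therefore reveal the required part of $M$.

**Assumption 3 (Control variants).** We observe $J$ further variants on the same individuals. Each satisfies Assumption 1 with the same known founder frequency $q_0$. Their founder alleles are mutually independent and independent of all the coins. The coins of different control variants may be arbitrarily dependent.

The last sentence allows the control variants to be linked. Let $T_1,\dots,T_J$ be their statistics (2), with average $\bar T$. Define

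$$\widehat K_0(s)=\log\Big(\frac1J\sum_{j=1}^Je^{s(T_j-\bar T)}\Big),\qquad\widehat M(s)=\frac{(1-2q_0)^2}{q_0(1-q_0)}\,\widehat K_0\Big(\frac{s}{1-2q_0}\Big). \tag{9}$$

This estimate uses neither the pedigree nor a kinship matrix.

**Theorem 6.** *Suppose Assumptions 1–3 hold and $C/n_*\le q_0\le cq/L$. Let $\gamma\in(0,1)$, and suppose*

$$\delta_J=\Big\{\frac1\gamma\Big(\frac1J+\frac1{n_*}\Big)\Big\}^{1/2}\le c.$$

*Then the estimate (9) satisfies $\varepsilon_M\le C\delta_J$ with probability at least $1-\gamma$.*

*Suppose further that $\hat q=q$, that $X$ is independent of the control variants, and that $L=o(\min\{N,\sqrt{n_*},\sqrt J\})$. Then the Type-I error of Algorithm 1, given the control variants, is $(1+o_{\mathbb P}(1))\alpha$.*

The permitted interval for $q_0$ is eventually nonempty whenever $L=o(N)$. For $q\le n^{-1/2}$, Theorem 6 calibrates both designs of Theorem 1 throughout the range where pairwise methods fail, without knowing which design holds.

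### 5.3 Unequal frequencies and fixed founders

Without Assumption 2, a small number of gene drops on a known pedigree still suffices.

**Proposition 1.** *Suppose Assumption 1 holds and $L\le cN$. Fix an integer $\ell\ge2$ and $\gamma\in(0,1)$. Let $\hat\kappa_j$ be the empirical cumulants of $J\ge1/\gamma$ independent copies of $T$, and put $H(s)=\sum_{j=2}^\ell\hat\kappa_js^j/j!$. With probability at least $1-\gamma$, we have $|H''-K''|\le\varepsilon\sigma^2$ on $[0,s_L]$, where*

$$\varepsilon=C_\ell\big\{(L/N)^{(\ell-1)/2}+L^{\ell/2-1}(\gamma J)^{-1/2}\big\}$$

*and $C_\ell$ depends only on $\ell$.*

Suppose $N\to\infty$ and $L\le N^{1-b}$ for a fixed $b\in(0,1)$. Taking $\ell\ge2/b$ and $J\gg L^\ell$ in Theorem 3(b) gives vanishing relative error. The number of resamples is polylogarithmic in $1/\alpha$.

## 6 Discussion

The saddlepoint approach to conditional randomization extends to arbitrary pedigrees, at a cost governed by a sum along one line of descent. Pairwise relatedness does not determine the tail, but under a common founder frequency a single gene drop or a set of rarer null variants supplies the missing information.

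Several limitations remain. Our sharp approximations require $L=o(N)$; for rarer variants we have only the conservative bound of Remark 3. Algorithm 1 assumes a common founder frequency, so it accounts for relatedness but not for population stratification. Assumptions 1 and 3 exclude linkage to causal loci, as is usual for retrospective tests. We calibrate the mixed-model score through the law of the genotypes, and make no claim about SAIGE's own formula. Finally, the constants are not optimized, and we have not studied the procedures numerically.

## A Proof of Theorem 2

Put $\rho=1/(400B)$. We prove a stronger statement that allows several alleles and complex founder weights. Both extensions are needed later.

**Lemma 1.** *Let $\mathcal X$ be a finite subset of the closed complex unit disc that contains $0$. For each founder $f$, let $\omega_f$ be a complex measure on $\mathcal X$ with total mass $1$ and total variation at most $9$. Define*

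$$\mathcal Z=\sum_{x\in\mathcal X^{\mathcal F}}\ \prod_f\omega_f(x_f)\ \mathbb E\exp\Big(z\sum_fA_fx_f\Big).$$

*If $|z|\le\rho$, then $\mathcal Z\ne0$, and $\mathcal Z$ has a logarithm satisfying*

$$|\log\mathcal Z|\le5|z|\sum_fh_f\,|\omega_f|(\mathcal X\setminus\{0\}). \tag{10}$$

*This logarithm depends analytically on $z$, the allele values and the weights.*

*Proof.* An *edge* is a pair $(w,u)$ with $w$ a child of $u$. A *configuration* $S$ declares some genes *fixed* and some edges *marked*, and assigns a value in $\mathcal X$ to each of them. The other genes are *free*.

A free founder takes its value according to $\omega_f$. A free non-founder $w$ selects one of its two edges $(w,u)$ by a fair coin. It receives the mark if that edge is marked, and the value of $u$ otherwise. Let $\mathcal Z(S)$ be the integral of $\exp(z\sum_va_v\xi_v)$ under this complex product measure. Write $S[u=x]$ for $S$ with $u$ fixed at $x$, and use the same notation for a set of genes.

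Let $b_u\le B$ be the largest sum of $h$ along a line of descent starting at $u$. Then $b_u\ge h_u$, and $b_u\ge h_u+b_w$ for every child $w$ of $u$. Define

$$y_u=2|z|h_u\exp\{50|z|(2b_u-h_u)\}.$$

Since $100|z|B\le1/4$, we have

$$y_u\le4|z|h_u,\qquad\text{and}\qquad\sum_{u\in\pi}10y_u\le0.1\ \text{ for every line of descent }\pi. \tag{11}$$

We claim that $\mathcal Z(S)\ne0$ for every $S$, and that for every free gene $u$ and all $x,x'\in\mathcal X$,

$$\left|\frac{\mathcal Z(S[u=x])}{\mathcal Z(S[u=x'])}-1\right|\le y_u, \tag{12}$$

$$\left|\frac{\mathcal Z(S)}{\mathcal Z(S[u=x])}-1\right|\le10y_u. \tag{13}$$

We use induction on the number of free genes. If there are none, $\mathcal Z(S)$ is an exponential and hence nonzero. Now assume the claim for all configurations with fewer free genes than $S$.

**Verification of (12).** Start from $S[u=x']$, and mark every unmarked edge $(w,u)$ with $x'$. This does not change $\mathcal Z$. Next change the value of $u$ to $x$, which multiplies $\mathcal Z$ by $e^{za_u(x-x')}$. Finally change the new marks from $x'$ to $x$, one at a time. The final value is $\mathcal Z(S[u=x])$.

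Consider one of these last steps, from $S'$ to $S''$, at the edge $(w,u)$. If $w$ is fixed, nothing changes. Otherwise, conditioning on the coin of $w$ gives

$$\mathcal Z(S'')-\mathcal Z(S')=\tfrac12\big\{\mathcal Z(S'[w=x])-\mathcal Z(S'[w=x'])\big\}.$$

The induction hypothesis applies to $S'$. By (12), (13) and (11),

$$\left|\frac{\mathcal Z(S'')}{\mathcal Z(S')}-1\right|\le\frac{y_w}{2(1-10y_w)}\le\frac{y_w}2e^{50|z|h_w}=|z|h_we^{100|z|b_w}.$$

Multiplying the factors, the left side of (12) is at most $e^\tau-1$, where

$$\tau=2|z||a_u|+\sum_{w\text{ child of }u}|z|h_we^{100|z|b_w}\le2|z|h_ue^{100|z|(b_u-h_u)}$$

by (5). In particular $\tau\le4|z|h_u$, so $e^\tau-1\le\tau e^\tau\le y_u$.

**Verification of (13).** Trace the lineage of $u$ until it meets a marked edge, a fixed gene or a free founder. In the last case, also reveal that founder's value. Let $\pi$ be the set of free genes visited, excluding $u$, and let $x'$ be the value found.

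The pair $(\pi,x')$ has complex weights $\mu(\pi,x')$ with total variation at most $9$, since at most one founder is revealed. Given this pair, all genes in $\pi$ carry $x'$, and the unrevealed coins and founders retain their product measure. Hence

$$\mathcal Z(S)=\sum_{\pi,x'}\mu(\pi,x')\,\mathcal Z(S[\pi=x',u=x']).$$

Fixing $u$ does not affect its ancestors. We can therefore perform the same exploration in $S[u=x]$, starting with a dummy coin for $u$, or a dummy value if $u$ is a founder. This gives

$$\mathcal Z(S[u=x])=\sum_{\pi,x'}\mu(\pi,x')\,\mathcal Z(S[\pi=x',u=x]).$$

Inequality (12) is available for $S[\pi=x']$, by induction or, when $\pi$ is empty, by the preceding step. Subtracting the two displays yields

$$|\mathcal Z(S)-\mathcal Z(S[u=x])|\le9y_u\max_{\pi,x'}|\mathcal Z(S[\pi=x',u=x])|.$$

Now fix the genes of $\pi$ one at a time, starting from $S[u=x]$. The induction hypothesis (13) and the bound (11) show that

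$$|\mathcal Z(S[\pi=x',u=x])|\le|\mathcal Z(S[u=x])|\prod_{v\in\pi}(1-10y_v)^{-1}\le\tfrac{10}9|\mathcal Z(S[u=x])|.$$

This proves (13). Since $10y_u<1$, it also shows that $\mathcal Z(S)\ne0$, which completes the induction.

**Verification of (10).** If all founders are fixed at $0$ and nothing else is fixed or marked, then $\mathcal Z=1$. Release the founders one at a time. By (12), releasing $f$ multiplies $\mathcal Z$ by $1+\zeta_f$, where

$$|\zeta_f|\le y_f\,|\omega_f|(\mathcal X\setminus\{0\})\le0.09.$$

Define $\log\mathcal Z$ as the sum of the principal logarithms of these factors. It is analytic in the parameters, and (10) follows from (11) and $|\log(1+\zeta_f)|\le1.1|\zeta_f|$. ∎

For Theorem 2, take $\mathcal X=\{0,1\}$ and $\omega_f=\mathrm{Ber}(q_f)$. The cumulant bound is Cauchy's estimate on the circle $|z|=\rho$. ∎

## B Proof of Theorem 3

Let $W=(T-\mathbb ET)/\sigma$ and $k(\theta)=K(\theta/\sigma)$. Theorem 2 gives $\sigma^2\le CmB$. Together with (6), this implies

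$$\sqrt N\le C\sigma/B,\qquad|\kappa_j|/\sigma^j\le j!\,(C/\sqrt N)^{j-2}\quad(j\ge3). \tag{14}$$

Thus $k$ is analytic for complex $|\theta|\le c\sqrt N$, and in that disc

$$|k''(\theta)-1|\le C|\theta|/\sqrt N,\qquad|k'''(\theta)|\le C/\sqrt N,\qquad|k^{(4)}(\theta)|\le C/N. \tag{15}$$

Let $R=(1-\Phi)/\phi$ be the Mills ratio. We use the standard bounds $R(x)\ge1/(1+x)$ and $|R'(x)|\le1/(1+x^2)$ for $x\ge0$.

**Proof of (a).** By (15), the solution $\theta$ of $k'(\theta)=x$ exists, and each of $\theta$, $r$ and $\lambda$ equals $x\{1+O(x/\sqrt N)\}$. Therefore $R(r)-R(x)$, $R(\lambda)-R(x)$ and $1/\lambda-1/r$ are all $O(N^{-1/2})$. It follows that

$$\mathrm{LR}(K,x\sigma)=\phi(r)\{R(x)+O(N^{-1/2})\}. \tag{16}$$

Tilt the law of $W$ by $e^{\theta W-k(\theta)}$, and put $U=(W-x)/\sqrt{k''(\theta)}$. By (15), the tilted characteristic function of $U$ is

$$\chi(y)=\exp\{-y^2/2+O(|y|^3/\sqrt N)\},\qquad|y|\le c\sqrt N.$$

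For small enough $c$, this gives $|\chi(y)-e^{-y^2/2}|\le C|y|^3e^{-y^2/4}/\sqrt N$.

Esseen's smoothing inequality (Feller, 1971, Section XVI.3) states that, for any $b>0$, the Kolmogorov distance between $U$ and a standard normal variable is at most

$$\frac1\pi\int_{-b}^b\frac{|\chi(y)-e^{-y^2/2}|}{|y|}\,dy+\frac Cb.$$

With $b=c\sqrt N$, this is $O(N^{-1/2})$. The function $y\mapsto e^{-\lambda y}\mathbb 1(y\ge0)$ has total variation $2$ and standard normal expectation $R(\lambda)/\sqrt{2\pi}$. Undoing the tilt gives

$$p(x\sigma)=e^{-r^2/2}\,\mathbb E_\theta\big[e^{-\lambda U}\mathbb 1(U\ge0)\big]=\phi(r)\{R(x)+O(N^{-1/2})\}. \tag{17}$$

Dividing (17) by (16) proves (a).

**Proof of (b).** Put $\tilde k(\theta)=H(\theta/\sigma)$. On $[0,4\sqrt L]$, both $k''$ and $\tilde k''$ equal $1+O(\eta)$. Fix $x\in[1/2,2\sqrt L]$. Both saddlepoints lie in $[0,2x]$, and the quantities $\tilde r$ and $\tilde\lambda$ computed from $H$ equal $x\{1+O(\eta)\}$. Hence

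$$\mathrm{LR}(H,x\sigma)=\phi(\tilde r)\{R(x)+O(\eta/x)\}=\phi(\tilde r)R(x)\{1+O(\eta)\}.$$

Moreover, $r^2/2$ and $\tilde r^2/2$ are the maxima over $[0,2x]$ of $\theta x-k(\theta)$ and $\theta x-\tilde k(\theta)$. They differ by at most $2\varepsilon x^2\le8\varepsilon L$. Comparison with (17) proves the first bound in (7).

At $t=\sqrt{H''(0)}=\sigma\{1+O(\varepsilon)\}$, we have $\mathrm{LR}(H,t)=\{1-\Phi(1)\}\{1+O(\eta)\}>0.1\ge\alpha$. At $t=2\sqrt L\sigma$, Chernoff's bound gives $p(t)\le e^{-r^2/2}\le\alpha^{3/2}<\alpha/3$, so $\mathrm{LR}(H,t)<\alpha$. By continuity, $t_\alpha(H)$ lies between these two points and $\mathrm{LR}(H,t_\alpha(H))=\alpha$. The second bound in (7) now follows from the first. ∎

## C Proof of Theorem 4

**Proof of (a).** Write $\beta=1-2q$ and $M_j=\sum_f\mathbb EA_f^j$. The cumulant $\kappa_j(q)$ is a polynomial in $q$. Since

$$\mathbb Ee^{zT}=\mathbb E\prod_f\{1+q(e^{zA_f}-1)\},$$

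we have $\kappa_j(0)=0$ and $\kappa_j'(0)=M_j$.

Lemma 1 applies to every complex $q$ with $|q|\le1$, because $|1-q|+|q|\le3$. As $\sum_fh_f=\|a\|$, it gives

$$|\kappa_j(q)|\le D_j:=5\,j!\,\rho^{1-j}\|a\|\qquad(|q|\le1).$$

Cauchy's estimate in $q$ now shows that

$$|M_j|\le D_j,\qquad|\kappa_j(q)-qM_j|\le2q^2D_j\quad(0\le q\le1/2). \tag{18}$$

For $j\ge2$, the $j$th derivative of $K_q[M]$ at zero is $q(1-q)\beta^{j-2}M_j$. Since $|q(1-q)\beta^{j-2}-q|\le2jq^2$, it differs from $\kappa_j(q)$ by at most $(2j+2)q^2D_j$.

For $j=2$ and $j=3$ the two agree exactly. Indeed, $\sum_fA_f=\sum_va_v$ is nonrandom, so $T-\mathbb ET=\sum_fA_f(\xi_f-q)$. Conditioning on the coins gives $\kappa_2=q(1-q)M_2$ and $\kappa_3=q(1-q)\beta M_3$.

Summing the Taylor series for $|s|\le\rho/2$, we obtain

$$|K''(s)-K_q[M]''(s)|\le\sum_{j\ge4}(2j+2)q^2D_j\frac{|s|^{j-2}}{(j-2)!}\le Cq^2|s|^2B^3\|a\|.$$

**Proof of (b).** By (18), $M_2\le CB\|a\|$, and therefore

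$$B^3\|a\|/M_2^2\le C/n_*. \tag{19}$$

By (14) and $L\le cN$, we have $s_L\le\rho/4$. Part (a) and (19) give

$$|K''-K_q[M]''|\le C\sigma^2L/n_*\quad\text{on }[0,s_L].$$

On the same interval, (18) gives $s_L|M'''|\le Cs_LB^2\|a\|\le CM_2\sqrt{L/N}$. Now

$$H''(s)=\hat q(1-\hat q)\,\widehat M''\big((1-2\hat q)s\big).$$

Replacing $\widehat M$ by $M$ changes this by $O(\varepsilon_M\sigma^2)$. Then replacing $\hat q$ by $q$ changes it by $O(\delta\sigma^2)$. Theorem 3(b) thus applies with $\varepsilon=C(L/n_*+\varepsilon_M+\delta)$. ∎

## D Proofs of results in Section 5

### D.1 Concentration over inheritance patterns

For a complex random variable, write $\mathrm{Var}(U)=\mathbb E|U-\mathbb EU|^2$. The moment generating function of $T-\mathbb ET$ given the coins is

$$g_q(z)=\prod_fe^{-qzA_f}\{1+q(e^{zA_f}-1)\}.$$

**Lemma 2.** *For $0<q\le1/2$ and $|z|\le\rho/2$,*

$$\mathrm{Var}\,g_q(z)\le|\mathbb Eg_q(z)|^2\big\{\exp(Cq^2|z|^4B^3\|a\|)-1\big\}.$$

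*Proof.* Let $z,z',q$ be complex, with $|z|,|z'|\le\rho/2$ and $|q|\le1$. Give each founder two independent alleles $\xi,\xi'$ of formal frequency $q$, transmitted by the same coins. The combined value $(z\xi+z'\xi')/\rho$ lies in the unit disc, and its weights have total variation at most $9$.

Apply Lemma 1 to this system at the argument $\rho$, and to each single-allele system. It follows that

$$G(z,z',q)=\log\frac{\mathbb E[g_q(z)g_q(z')]}{\mathbb Eg_q(z)\,\mathbb Eg_q(z')}$$

is analytic on the polydisc, vanishes at the origin, and satisfies $|G|\le C\rho\|a\|$. The centering factors are nonrandom and cancel in this ratio.

The power series of $g_q(z)-1$ is divisible by $qz^2$. Hence that of $\mathbb E[g_q(z)g_q(z')]-\mathbb Eg_q(z)\,\mathbb Eg_q(z')$ is divisible by $q^2z^2z'^2$, and so is that of $G$. The maximum principle applied to $G/(q^2z^2z'^2)$ gives

$$|G|\le C|q|^2|z|^2|z'|^2B^3\|a\|.$$

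Taking $q$ real and $z'=\bar z$ completes the proof. ∎

### D.2 Proof of Theorem 5

For (a), note that

$$A_u=a_u+\sum_{w\text{ child of }u}\mathbb 1(w\text{ copies }u)\,A_w.$$

The term indexed by $w$ depends only on the coins of $w$ and its descendants, and $A_w$ does not depend on the coin of $w$.

Suppose two of these sets of genes overlapped. Then some gene would be joined to $u$ by two different lines of descent. Traced upward, these lines separate into the two genes of one individual, who would be inbred. Without inbreeding, the terms are therefore independent. Induction gives $\mathbb Ee^{sA_u}=\psi_u(s)$.

For (b), we have $g_q(z)=1+q\widehat M(z)+O(q^2)$ as $q\to0$ with the pedigree fixed. Dividing Lemma 2 by $q^2$ and letting $q\to0$ gives

$$\mathbb E|\widehat M(z)-M(z)|^2\le C|z|^4B^3\|a\|,\qquad|z|\le\rho/2.$$

Cauchy's integral formula on $|z|=\rho/2$, the Cauchy–Schwarz inequality and (19) yield

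$$\mathbb E\sup_{|s|\le\rho/4}|\widehat M''(s)-M''(s)|^2\le CB^3\|a\|\le CM_2^2/n_*.$$

Since $s_L\le\rho/4$, this proves (b). The statements about Type-I error follow from Theorem 4(b). ∎

### D.3 Proof of Theorem 6

Let $K_0$ and $\sigma_0^2$ be the CGF and variance of a control statistic, which has mean zero. Its effective sample size is at least $q_0n_*/8$, and hence exceeds a large constant. By (14) and (15), we have $2/\sigma_0\le\rho/2$ and $|K_0(z)|\le\sigma_0^2|z|^2$ for $|z|\le2/\sigma_0$.

Put $\widehat\varphi(z)=J^{-1}\sum_je^{zT_j}$. Given the coins of all control variants, its summands are independent. Their conditional means each have the law of $g_{q_0}(z)$. The variance of an average of identically distributed variables is at most their common variance, whatever their dependence. Thus, for $|z|=1/\sigma_0$,

$$\mathrm{Var}\,\widehat\varphi(z)\le\frac{e^{K_0(2\,\mathrm{Re}\,z)}}J+\mathrm{Var}\,g_{q_0}(z)\le C\Big(\frac1J+\frac1{n_*}\Big).$$

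The last step uses Lemma 2 and $q_0^2B^3\|a\|/\sigma_0^4\le C/n_*$, which follows from (19).

By Cauchy's formula and Markov's inequality, with probability at least $1-\gamma$,

$$\sup_{|z|\le3/(4\sigma_0)}|\widehat\varphi(z)-e^{K_0(z)}|\le C\delta_J.$$

On this disc $|e^{K_0}|\ge e^{-1}$. Hence $\log\widehat\varphi-K_0$ is analytic there and is $O(\delta_J)$. The functions $\widehat K_0$ and $\log\widehat\varphi$ differ by a linear term, so Cauchy's estimate gives

$$|\widehat K_0''(z)-K_0''(z)|\le C\delta_J\sigma_0^2,\qquad|z|\le1/(2\sigma_0). \tag{20}$$

Let $s\in[0,s_L]$ and $z=s/(1-2q_0)$. Since $\sigma_0^2/\sigma^2\le2q_0/q\le2c/L$, we have $z\le1/(2\sigma_0)$. Theorem 4(a) at frequency $q_0$, together with (19), gives

$$|K_0''(z)-q_0(1-q_0)M''(s)|\le C\sigma_0^2/n_*. \tag{21}$$

By (9), $\widehat K_0''(z)=q_0(1-q_0)\widehat M''(s)$. Adding (20) and (21), and dividing by $\sigma_0^2=q_0(1-q_0)M_2$, shows that $\varepsilon_M\le C\delta_J$. The statement about Type-I error follows from Theorem 4(b). ∎

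### D.4 Proof of Proposition 1

By (14), the moments of $W$ up to order $2\ell$ are bounded by a constant depending only on $\ell$. By Chebyshev's inequality, with probability at least $1-\gamma$, its first $\ell$ empirical moments all have error at most $C_\ell(\gamma J)^{-1/2}$. Cumulants are polynomials in the moments, so a bound of the same form holds for $|\hat\kappa_j-\kappa_j|/\sigma^j$ with $2\le j\le\ell$.

On $[0,s_L]$, these errors contribute at most $C_\ell L^{\ell/2-1}(\gamma J)^{-1/2}$ to $|H''-K''|/\sigma^2$. By (14), the omitted cumulants contribute at most

$$\sum_{j>\ell}j(j-1)\big(C\sqrt{L/N}\big)^{j-2}\le C_\ell(L/N)^{(\ell-1)/2}.\qquad∎$$

## E Proof of Theorem 1

In both designs, nobody is inbred. Two cousins share one founder gene with probability $1/4$, and none otherwise. Hence the pairwise genotype laws agree, and so does $\sigma$. Also $B\asymp1$ and $\sigma^2\asymp m\asymp nq$, so $N\asymp nq$ in both designs.

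Conditioning on the coins shows that the joint third cumulant of the three genotypes in a trio is $q(1-q)(1-2q)$ times the expected number of founder genes carried by all three. This number is $4\cdot(1/4)^3=1/16$ in Design I and $0$ in Design II. All other third-order terms depend only on pairs. The sum of $a_1a_2a_3$ over the trios is

$$\frac n9\cdot\frac8{27}-\frac{2n}9\cdot\frac1{27}=\frac{2n}{81}.$$

Therefore

$$\kappa_3^{\mathrm I}-\kappa_3^{\mathrm{II}}=\frac6{16}\cdot\frac{2n}{81}\,q(1-q)(1-2q)=\frac{nq(1-q)(1-2q)}{108}.$$

By the fourth-derivative bound in (15),

$$k_{\mathrm I}(\theta)-k_{\mathrm{II}}(\theta)\ge c\,\theta^3/\sqrt{nq}\qquad\text{for }0\le\theta\le c\sqrt{nq}. \tag{22}$$

Let $x\sigma$ be a critical value with Type-I error $(1+o(1))\alpha$ in Design II. By (17) and monotonicity of the tail, $\sqrt L\le x\le2\sqrt L$ eventually. Let $\theta=x(1+o(1))$ be the saddlepoint in Design I. By (22),

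$$\frac{r_{\mathrm{II}}^2}2\ge\theta x-k_{\mathrm{II}}(\theta)\ge\frac{r_{\mathrm I}^2}2+\frac{cL^{3/2}}{\sqrt{nq}}.$$

Applying (17) in both designs gives

$$\frac{p_{\mathrm I}(x\sigma)}{p_{\mathrm{II}}(x\sigma)}\ge(1+o(1))\exp\{cL^{3/2}/\sqrt{nq}\}.$$

The exponent tends to infinity, so the theorem follows after decreasing $c$. ∎
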